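# On the price of a nonstandard sparsity scale

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Suppose that a $p\times p$ covariance matrix has $s$ nonzero entries per row after a monotone analytic transformation of its eigenvalues. We find the minimax rate for one entry of the transformed matrix when $p$ is polynomially larger than the sample size $n$ and $n\ge s^{3+\eta}$ for some $\eta>0$. The rate is $n^{-1/2}$ for Möbius transformations, which include the identity and the inverse, and $n^{-1/2}+s^2(\log p)/n$ for every other transformation. The slower rate also governs regression coefficients under logarithmic sparsity. An estimator computed from $O(\log p)$ convex programs attains the optimal rate $s\{(\log p)/n\}^{1/2}$ in the spectral and $\ell_1$ operator norms, on every scale, once $n\gtrsim s^3\log^2p$. For the logarithm and the $\ell_1$ operator norm, the cubic sample size is necessary up to logarithmic factors.

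*Some key words*: High-dimensional nuisance parameter; Matrix logarithm; Minimax rate; Möbius transformation; One-step estimator; Sparsity.

## 1. INTRODUCTION

When the dimension $p$ of a normal vector exceeds the sample size $n$, it is usual to suppose that either its covariance matrix $\Sigma^*$ or its concentration matrix $\Omega^*$ has at most $s$ nonzero entries per row. If the eigenvalues are bounded away from zero and infinity, the sparse matrix is then estimable at rate $s\{(\log p)/n\}^{1/2}$ in the spectral and $\ell_1$ operator norms once $n\gtrsim s^2\log p$ (Bickel & Levina, 2008; Cai & Zhou, 2012; Ren et al., 2015). An entry of a sparse $\Omega^*$ has minimax rate $n^{-1/2}+s(\log p)/n$, so root-$n$ inference requires $n\gtrsim s^2\log^2p$ (Ren et al., 2015).

Battey (2019) argued that a nuisance covariance matrix may instead be taken to be sparse on another scale, meaning that $F^*=f(\Sigma^*)$ is sparse for a function $f$ such as the logarithm. The theory in that paper indicates that changing the scale has no statistical cost. We show that it has a cost, and determine it. The exponent of $s$ in the sample size needed for root-$n$ inference on $F^*$ is four on every scale that is not a Möbius transformation. Among the powers and the logarithm, only the two classical scales are exempt. In particular, the elementwise perturbation bound of Battey (2019) cannot hold as stated; see § 4.2. The spectral norm rate claimed there is nevertheless attainable by a different estimator.

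Logarithmic covariance models go back to Leonard & Hsu (1992). Battey (2017) and Rybak et al. (2024) are concerned mainly with the population structure implied by sparsity after reparametrization. Zwiernik (2023) introduced the convex loss used in § 2.3, and obtained error bounds when the zeros are known and $n$ exceeds the number of free parameters. For a related logarithmic map in quantum optics, Fanizza et al. (2024) obtained sample sizes logarithmic in $p$, treating $s$ as a constant. These works do not determine the dependence on $s$. The difficulty is that $\exp(F^*)$ may be dense, with $\ell_1$ operator norm growing rapidly with $s$, even though its spectrum is bounded.

Several ingredients below are standard. They include one-step correction (Janková & van de Geer, 2015), a sum of $\ell_1$ and nuclear norm penalties (Richard et al., 2012), and the second-moment method with a randomly located perturbation (Cai & Zhou, 2012; Ren et al., 2015). Contour integrals are used as in Battey (2019). The new steps are the contraction argument of § 2.3 and the constructions of § 3.

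The spectral, Frobenius, nuclear and elementwise maximum norms are written $\|A\|_{\rm op}$, $\|A\|_{\rm F}$, $\|A\|_{\rm nuc}$ and $\|A\|_{\max}$. We write $|A|_1=\sum_{u,v}|A_{uv}|$ and $\langle A,B\rangle={\rm tr}(A^{\rm T}B)$. The largest $\ell_1$ and $\ell_2$ norms of a row are $\|A\|_1$ and $\|A\|_{\rm row}$, so that $\|A\|_{\rm op}\le\|A\|_1$ for symmetric $A$. Divided differences are written $h[x,y]$ and $h[x,y,z]$. The derivative of a matrix function $h$ at $A$ is ${\rm d}h_A$; it is self-adjoint, and its eigenvalues are the divided differences of $h$ on the spectrum of $A$. Constants $c$ and $C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$, $p$ or $s$. Throughout, $\varepsilon=\{(\log p)/n\}^{1/2}$.

## 2. ESTIMATION ON A GIVEN SCALE

### 2.1. *Conditions and main result*

The data are $n$ independent observations from $N_p(0,\Sigma^*)$. Fix $0<\lambda_-<\lambda_+$.

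*Condition* 1. The function $f$ is real analytic, with $f'>0$, on an open subinterval of $(0,\infty)$ containing $[\lambda_-,\lambda_+]$.

Decreasing scales are covered by a change of sign. Put $g=f^{-1}$ and $\mathcal I=f([\lambda_-,\lambda_+])$. Let $\mathcal I'$ be a compact interval in the domain of $g$ having $\mathcal I$ in its interior. A scale is Möbius if it is a ratio of two affine functions.

*Condition* 2. The eigenvalues of $\Sigma^*$ lie in $[\lambda_-,\lambda_+]$, and $F^*=f(\Sigma^*)$ satisfies $\max_u\sum_v\min(1,|F^*_{uv}|/\varepsilon)\le s$, where $s$ is an integer.

This form of approximate sparsity is taken from Ren et al. (2015). Our lower bounds use only matrices with at most $s$ nonzero entries per row, so all the conclusions hold equally under exact sparsity. Both conditions are assumed from now on.

For a parameter $\theta$, let $\mathcal R(\theta)$ be the infimum of those $r$ for which some estimator has error at most $r$ with probability at least $3/4$, for every $\Sigma^*$ satisfying Condition 2. For a matrix parameter, a subscript indicates the norm.

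**THEOREM 1.** *Fix $\eta>0$ and $\gamma>1$. Suppose that $s\ge2$, $n\ge s^{3+\eta}$ and $\max(n,s^5)\le p\le n^\gamma$. For all sufficiently large $n$,*

$$
\mathcal R(F^*_{12})\asymp\begin{cases}n^{-1/2}, & f\text{ Möbius},\\ n^{-1/2}+s^2(\log p)/n, & \text{otherwise}.\end{cases}
$$

The upper bounds are proved in this section and the lower bounds in § 3.

### 2.2. *Perturbation and truncation*

Errors will be split into a part that is small in spectral norm and a part of controlled total size.

**LEMMA 1.** *Let $h$ be real analytic near a fixed compact interval containing the spectra of the symmetric matrices $A$ and $B$. In the spectral and Frobenius norms, $\|h(B)-h(A)\|\le C\|B-A\|$ and $\|{\rm d}h_A(E)\|\le C\|E\|$. If $B-A=E_0+E_1$ with $\|E_0\|_{\rm op}\le r$ and $r>0$, then*

$$
h(B)-h(A)-{\rm d}h_A(B-A)=R_0+R_1,\qquad \|R_0\|_{\rm op}\le Cr^2,\quad\|R_1\|_{\rm nuc}\le C\|E_1\|_{\rm F}^2,
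$$

*with $R_0$ and $R_1$ symmetric.*

*Proof.* On a fixed contour around the interval, $G_A=(\zeta I-A)^{-1}$ and $G_B$ are bounded in spectral norm. With $E=B-A$, the difference, derivative and remainder are the integrals of $h(\zeta)/(2\pi i)$ against $G_AEG_B$, $G_AEG_A$ and $G_AEG_AEG_B$. This gives the first two bounds.

Substitute $E=E_0+E_1$ in the remainder and take real symmetric parts. There results one term of spectral norm at most $Cr^2$, one of nuclear norm at most $C\|E_1\|_{\rm F}^2$, and a cross term $R$ with $\|R\|_{\rm F}\le Cr\|E_1\|_{\rm F}$. Assign to $R_0$ the spectral part of $R$ with eigenvalues in $[-r^2,r^2]$. The rest has nuclear norm at most $\|R\|_{\rm F}^2/r^2$. $\square$

For symmetric $Y$, define $\mathcal T(Y)$ as follows. Visit the unordered pairs $\{u,v\}$, including $u=v$, in decreasing order of $|Y_{uv}|$. Retain $Y_{uv}$ and $Y_{vu}$ if rows $u$ and $v$ each have fewer than $2s$ retained entries so far, and otherwise set them to zero.

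**LEMMA 2.** *Let $Y=F+W+R_0+R_1$, all terms being symmetric. Suppose that $F$ has at most $s$ nonzero entries per row, $\|W\|_{\max}\le2\tau$ and $\|R_0\|_{\rm op}\le s^{1/2}\tau$. Then $\mathcal T(Y)=F+A+B$ with $A$ and $B$ symmetric and*

$$
\|A\|_{\rm row}\le33s^{1/2}\tau,\quad\|A\|_1\le58s\tau,\quad|B|_1\le15s\|R_1\|_{\rm nuc},\quad\|B\|_{\rm nuc}\le9s^{1/2}\|R_1\|_{\rm nuc}.
$$

*Moreover, $\|\mathcal T(Y)-F\|_{\max}\le5\|Y-F\|_{\max}$.*

*Proof.* Let $\mathcal K$ be the set of retained positions, and let $\mathcal M$ be its union with the support of $F$. Each row of $\mathcal M$ has at most $3s$ positions. For symmetric $E$ put

$$
\theta_u(E)=s^{-1}\sum_{w:(u,w)\in\mathcal K}|E_{uw}|,\qquad \mathcal D(E)_{uv}=\mathbb I\{(u,v)\in\mathcal M\}\{|E_{uv}|+\theta_u(E)+\theta_v(E)\}.
$$

If $Y_{uv}$ is discarded, then one of its rows, say $u$, has $2s$ retained entries at least as large in modulus. At least $s$ of these lie outside the support of $F$, so $|Y_{uv}|\le\theta_u(Y-F)$. Hence, entry by entry,

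$$
|\mathcal T(Y)-F|\le\mathcal D(Y-F)\le\mathcal D(W+R_0)+\mathcal D(R_1).
$$

This proves the last assertion, and gives a decomposition with $|A|\le\mathcal D(W+R_0)$ and $|B|\le\mathcal D(R_1)$. A row of $W+R_0$ restricted to $\mathcal M$ has Euclidean norm at most $5s^{1/2}\tau$. Thus $\theta_u(W+R_0)\le8\tau$, and the bounds on $A$ follow.

Let $V$ be symmetric and nonnegative with row sums at most $v$. Attaching the signs of $R_1$ to $V$ gives a matrix of spectral norm at most $v$, so $\langle V,|R_1|\rangle\le v\|R_1\|_{\rm nuc}$. In particular $\sum_u\theta_u(R_1)\le2\|R_1\|_{\rm nuc}$, and therefore $\langle V,\mathcal D(R_1)\rangle\le5v\|R_1\|_{\rm nuc}$. To bound $|B|_1$, take $V$ to be the indicator of $\mathcal M$. To bound $\|B\|_{\rm nuc}$ by duality, take $V$ to be the restriction of $|X|$ to $\mathcal M$, for symmetric $X$ with $\|X\|_{\rm op}\le1$; its row sums are at most $(3s)^{1/2}$. $\square$

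### 2.3. *Estimation in operator norms*

Put $T=\lceil2\log_2p\rceil+1$. Take disjoint subsamples of sizes

$$
n_t=\lfloor(n/4)\max(T^{-1},2^{t-T-1})\rfloor\qquad(t=1,\dots,T),
$$

with sample covariance matrices $S_t$. They use at most half of the data. For sufficiently large constants $C_0$ and $C_1$, let

$$
\tau_t=C_0\{(\log p)/n_t\}^{1/2},\qquad{\rm pen}_t(E)=\tau_t|E|_1+C_1s\tau_t\|E\|_{\rm nuc}.
$$

Let $\mathcal C$ be the convex set of symmetric matrices with spectrum in $\mathcal I'$, and let $\Psi$ be a primitive of $g$. Starting from any $F^{(0)}\in\mathcal C$, and writing $\Sigma^{(t)}=g(F^{(t)})$, compute

$$
Y_t=F^{(t-1)}+{\rm d}f_{\Sigma^{(t-1)}}(S_t-\Sigma^{(t-1)}),\qquad Z_t=\mathcal T(Y_t),\tag{1}
$$

$$
F^{(t)}=\arg\min_{F\in\mathcal C}\{{\rm tr}\,\Psi(F)-\langle S_t,F\rangle+{\rm pen}_t(F-Z_t)\}.\tag{2}
$$

Set $\hat F=Z_T$ if $Z_T\in\mathcal C$ and $\hat F=F^{(0)}$ otherwise, and let $\hat\Sigma=g(\hat F)$.

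**THEOREM 2.** *If $p\ge n\ge Cs^3\log^2p$ for a sufficiently large $C$, then with probability at least $1-1/p$,*

$$
\|\hat F-F^*\|_1\lesssim s\varepsilon,\qquad\|\hat F-F^*\|_{\rm row}\lesssim s^{1/2}\varepsilon,\qquad\|\hat F-F^*\|_{\max}\lesssim\varepsilon+s^2\varepsilon^2,
$$

*and $\|\hat\Sigma-\Sigma^*\|_{\rm op}+\|\hat\Sigma^{-1}-\Omega^*\|_{\rm op}\lesssim s\varepsilon$.*

No consistent pilot estimator is needed, and the eigenvalue bounds affect only the constants.

*Proof.* Given the earlier subsamples, each entry of $S_t-\Sigma^*$ and of $W_t={\rm d}f_{\Sigma^{(t-1)}}(S_t-\Sigma^*)$ has the form $\langle Q,S_t-\Sigma^*\rangle$ with $\|Q\|_{\rm F}\le C$. By Bernstein's inequality for Gaussian quadratic forms, with probability at least $1-1/p$ these entries are at most $\tau_t$ in modulus for every $t$. We work on this event.

With $\tau_0=\tau_1$, we have $\varepsilon\le\tau_t\le\tau_{t-1}\le2\tau_t$ and $\tau_T\asymp\varepsilon$. The sample size condition makes $s^{3/2}\tau_1$ as small as desired. Write $F^*=F^\sharp+F^\flat$, where $F^\sharp$ contains the entries of modulus at least $\varepsilon$. Then $F^\sharp$ has at most $s$ nonzero entries per row, $\|F^\flat\|_{\max}\le\varepsilon$ and $\|F^\flat\|_1\le s\varepsilon$.

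We show by induction that there are matrices $F^\circ_t\in\mathcal C$ with

$$
\|F^\circ_t-F^*\|_{\rm op}\le60s\tau_t,\qquad\|F^{(t)}-F^\circ_t\|_{\rm F}^2\le\psi_t=2^{-t}|\mathcal I'|^2p.\tag{3}
$$

Take $F_0^\circ=F^*$, and suppose that (3) holds at $t-1$. Splitting $\Sigma^*-\Sigma^{(t-1)}$ at $g(F^\circ_{t-1})$ and applying Lemma 1 gives

$$
Y_t=F^\sharp+(F^\flat+W_t)+R_0+R_1,\qquad\|R_0\|_{\rm op}\le Cs^2\tau_t^2\le s^{1/2}\tau_t,\quad\|R_1\|_{\rm nuc}\le C\psi_{t-1}.\tag{4}
$$

Lemma 2 gives $Z_t=F^\sharp+A+B$. Put $F^\circ_t=F^\sharp+A$. This matrix satisfies the first part of (3) and so belongs to $\mathcal C$.

At $F^\circ_t$, the gradient of the smooth part of (2) is $\{g(F^\circ_t)-\Sigma^*\}+(\Sigma^*-S_t)$. The first term has spectral norm at most $C_1s\tau_t$, and the second has entries at most $\tau_t$ in modulus. The inner product of the gradient with any $E$ is therefore at most ${\rm pen}_t(E)$ in modulus. Since $g'$ is bounded below on $\mathcal I'$, the function ${\rm tr}\,\Psi$ is strongly convex on $\mathcal C$. Comparing the objective at $F^{(t)}$ and $F^\circ_t$ yields

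$$
c\|F^{(t)}-F^\circ_t\|_{\rm F}^2\le{\rm pen}_t(F^{(t)}-F^\circ_t)-{\rm pen}_t(F^{(t)}-Z_t)+{\rm pen}_t(B)\le2\,{\rm pen}_t(B)\le Cs^{3/2}\tau_t\psi_{t-1}.
$$

As $s^{3/2}\tau_t$ is small, (3) follows.

Finally, $\psi_{T-1}\lesssim1/p\le\varepsilon^2$. At $t=T$ the whole remainder $R_0+R_1$ in (4) thus has spectral norm at most $Cs^2\varepsilon^2\le s^{1/2}\tau_T$. Lemma 2, applied with this remainder as $R_0$ and with $R_1=0$, gives the three bounds for $Z_T$. In particular $Z_T\in\mathcal C$. The last assertion follows from Lemma 1 applied to $g$ and $1/g$. $\square$

### 2.4. *Individual entries*

Let $S'$ be the sample covariance matrix of the $n'\ge n/2$ unused observations. For $h$ real analytic near $g(\mathcal I')$, define $\hat H=h(\hat\Sigma)+{\rm d}h_{\hat\Sigma}(S'-\hat\Sigma)$.

**COROLLARY 1.** *Under the conditions of Theorem 2, uniformly in $\Sigma^*$, $u$ and $v$,*

$$
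\hat H_{uv}-h(\Sigma^*)_{uv}=O_{\rm pr}\{n^{-1/2}+s^2(\log p)/n\}.
$$

*If $h=f$ is Möbius, the error is $O_{\rm pr}(n^{-1/2})$.*

*Proof.* The error is $\langle Q,S'-\Sigma^*\rangle-R_{uv}$, where $Q={\rm d}h_{\hat\Sigma}(e_ue_v^{\rm T}+e_ve_u^{\rm T})/2$ and $R$ is the remainder in Lemma 1. Given $\hat\Sigma$, the first term has mean zero and variance $2\,{\rm tr}\{(Q\Sigma^*)^2\}/n'\lesssim1/n$. On the event of Theorem 2, $\|R\|_{\rm op}\lesssim s^2\varepsilon^2$.

If $h=f$ is affine, then $R=0$. If $h(\lambda)=f(\lambda)=\alpha_0+\alpha_1/(\lambda+\alpha_2)$, the resolvent identity gives

$$
R=\alpha_1^{-1}(\hat F-F^*)(\Sigma^*+\alpha_2I)(\hat F-F^*).
$$

Hence $|R_{uv}|\lesssim\|\hat F-F^*\|_{\rm row}^2\lesssim s\varepsilon^2\lesssim n^{-1/2}$. $\square$

## 3. LOWER BOUNDS

### 3.1. *General discussion*

On a Möbius scale, the bias of an entry involves the errors in only two rows. The next result shows that on every other scale the square of the full spectral error enters, whatever estimator is used.

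**THEOREM 3.** *Let $p\ge s^5$, and let $s$ and $n$ be sufficiently large. In* (i)–(iii) *suppose also that $n\ge s^{3+\eta}$ for a fixed $\eta>0$.*

(i) *If $f$ is not Möbius, then $\mathcal R(F^*_{12})\gtrsim s^2(\log s)/n$.*

(ii) *If $f=\log$, then $\mathcal R(\Omega^*_{12}/\Omega^*_{11})\gtrsim s^2(\log s)/n$.*

(iii) *For every $f$, both $\mathcal R_{\rm op}(F^*)$ and $\mathcal R_{\rm op}(\Sigma^*)$ are at least $cs\{(\log s)/n\}^{1/2}$.*

(iv) *If $g$ is not a rational function, in particular if $f=\log$, then $\mathcal R_1(F^*)\gtrsim\min(1,s^{5/2}/n)$.*

*Proof of Theorem* 1. The assumptions imply $n/(s^3\log^2p)\to\infty$, so Corollary 1 gives the upper bounds. For $x$ interior to $\mathcal I$, Le Cam's two-point argument applied to

$$
F^*=xI\pm cn^{-1/2}(e_1e_2^{\rm T}+e_2e_1^{\rm T})\tag{5}
$$

gives a lower bound of order $n^{-1/2}$. If $s\le n^{1/5}$, this dominates $s^2(\log p)/n$. Otherwise $\log s\asymp\log p$, and Theorem 3(i) applies. $\square$

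To prove Theorem 3 we first find, in fixed dimension, a perturbation of $F^*$ whose effect on a block of $\Sigma^*$ is cancelled by weak links to further variables. We then enlarge the matrix so that those links are too diffuse to detect.

### 3.2. *A cancellation in fixed dimension*

A *design of depth $D$* consists of the following.

* A finite set of indices $x$, with levels $\ell(x)\in\{0,\dots,D\}$. Exactly one index, $e$, has level $D$; its coordinate vector is denoted by $v$.
* Symmetric matrices $J$ and $M$ on these indices, with $J_{xx'}=M_{xx'}=0$ whenever $|\ell(x)-\ell(x')|>1$. The spectrum of $J$ is interior to $\mathcal I$.
* A finite nonempty list of points $y_r$ interior to $\mathcal I$, with nonzero real weights $c_r$. Points may be repeated.

With $G_J=(\zeta I-J)^{-1}$ and a fixed contour around $\mathcal I$, define

$$
\Lambda(h)=\frac1{2\pi i}\oint h(\zeta)\,G_J\Big(M+\sum_r\frac{c_r\,vv^{\rm T}}{\zeta-y_r}\Big)G_J\,{\rm d}\zeta .
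$$

In an eigenbasis of $J$, with eigenvalues $\mu_i$,

$$
\Lambda(h)_{ij}=h[\mu_i,\mu_j]M_{ij}+v_iv_j\sum_rc_r\,h[\mu_i,\mu_j,y_r].\tag{6}
$$

The design is *balanced* if $\Lambda(g)=0$. Below, $o$ denotes an index of level zero.

**LEMMA 3.**

(a) *If $f$ is not Möbius, there is a balanced design of every depth $D\ge1$ with $M_{oo}\ne0$ for some $o$.*

(b) *If $f=\log$, there is a balanced design of every depth $D\ge1$ with $\Lambda(1/g)_{oo}\ne0$ for some $o$.*

(c) *If $g$ is not rational, there is a balanced design on indices $0,1,2$, equal to their levels, in which $M$ is supported on $\{0,1\}^2$ and $M_{01}\neq0$. As $M$ varies with this support and the weights vary freely, $\Lambda(g)$ ranges over all symmetric $3\times3$ matrices.*

*Proof.* Degrees of rational functions multiply under composition. Hence, if $f$ is not Möbius, at least one of $f$ and $g$ is not rational.

*Suppose that $f$ is not rational.* Use a single point $y$, with weight one. The function

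$$
\phi(\lambda)=g[f(\lambda),y]=\frac{\lambda-g(y)}{f(\lambda)-y}
$$

is not rational. For distinct $\lambda_j$, the functions $\phi[\,\cdot\,,\lambda_j]$ are linearly independent, because a linear relation could be solved for $\phi$ as a rational function. Consequently the matrix with entries

$$
\phi[g(\mu_i),g(\mu_j)]=g[\mu_i,\mu_j,y]/g[\mu_i,\mu_j]
$$

has rank exceeding $2^{D+1}$ for suitable $\mu_1,\dots,\mu_d$ interior to $\mathcal I$. Let $M$ be $-1/d$ times this matrix, $J={\rm diag}(\mu_i)$ and $v=d^{-1/2}(1,\dots,1)^{\rm T}$. Then $\Lambda(g)=0$ by (6).

It remains to choose coordinates. Let $\mathcal W_{-1}=\{0\}$, $\mathcal W_0={\rm span}(v)$ and $\mathcal W_{j+1}=\mathcal W_j+J\mathcal W_j+M\mathcal W_j$. For $0\le j<D$, give level $D-j$ to an orthonormal basis of $\mathcal W_j\ominus\mathcal W_{j-1}$, and give level zero to an orthonormal basis of $\mathcal W_{D-1}^\perp$. Being symmetric, $J$ and $M$ have the required zeros. Since $\dim\mathcal W_{D-1}<2^D$, the rank condition prevents the level-zero block of $M$ from vanishing. Diagonalizing that block gives $M_{oo}\ne0$.

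*Suppose that $g$ is not rational.* Take one index at each level, and let $J$ be tridiagonal with nonzero off-diagonal entries. The $\mu_i$ are then distinct and every $v_i$ is nonzero. The functions $g[\mu_i,\cdot\,]$ and $g[\mu_i,\mu_i,\cdot\,]$ are linearly independent, since a linear relation could be solved for $g$ as a rational function. We can therefore fix points $y_r$ such that the values and first derivatives of

$$
\varphi(\mu)=\sum_rc_r\,g[\mu,y_r]
$$

at the $\mu_i$ can be prescribed arbitrarily through the weights. A zero weight is replaced by weights $1$ and $-1$ at the same point. The last term of (6) is $v_iv_j\varphi[\mu_i,\mu_j]$.

Let $\mathcal X$ be the space of symmetric $X$ for which $JX-XJ$ vanishes outside the last row and column. For such $X$ we have $JX-XJ=wv^{\rm T}-vw^{\rm T}$ for some vector $w$. In the eigenbasis, choosing $\varphi(\mu_i)=w_i/v_i$ and $\varphi'(\mu_i)=X_{ii}/v_i^2$ gives $X_{ij}=v_iv_j\varphi[\mu_i,\mu_j]$. The last term of (6) thus attains every member of $\mathcal X$.

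The first term of (6) is $X={\rm d}g_J(M)$, which satisfies $JX-XJ=g(J)M-Mg(J)$. It can be cancelled whenever this commutator vanishes outside the last row and column. Taking $M=I$ completes (a).

For (c), take $D=2$ and let $M$ be the leading $2\times2$ block of $g(J)$, bordered by zeros. The commutator condition holds. Also,

$$
J_{01}g(J)_{01}=\{Jg(J)\}_{00}-J_{00}g(J)_{00}>0,
$$

since the right-hand side is the covariance of $\mu$ and the increasing function $g(\mu)$ under a nondegenerate spectral measure. So $M_{01}\ne0$. Here $\mathcal X$ is a hyperplane, and it does not contain ${\rm d}g_J(e_0e_0^{\rm T})$ because $g(J)_{01}\ne0$. This proves surjectivity.

For (b), use the tridiagonal $J$ and $M=0$. By residues, the contribution of a point $y$ to any entry of $\Lambda(g)$ has the form $q_1(y)\exp(y)+q_2(y)$ with $q_1,q_2$ rational. Its contribution to $\Lambda(1/g)_{oo}$ is $\{G_J(y)_{oe}\}^2\exp(-y)$ plus a rational function, and $G_J(y)_{oe}$ is not identically zero. The functions $1$, $\exp(y)$ and $\exp(-y)$ are linearly independent over the rational functions. Hence the last contribution is outside the span of the others, and some finite set of weights annihilates them but not it. $\square$

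### 3.3. *A least favourable prior*

Given a design and integers $b$ and $m$, put

$$
k=b^m,\qquad N=b^D,\qquad a=(\kappa/n)^{1/2},\qquad\delta=ka.
$$

We use two regimes, in which $c_0>0$ is a sufficiently small constant depending on the design.

(A) Here $n\ge s^{3+\eta}$. Fix $m\ge3$ with $m>1/\eta$, and take $D=2m+1$, $b=\lfloor(c_0s)^{1/m}\rfloor$ and $\kappa=c_0\log b$. Then $k\asymp s$ and $N=k^2b$.

(B) Here $m=1$, $D=2$ and $M$ vanishes in row and column $e$. Take $b=\lfloor c_0\min(s,n^{2/5})\rfloor$ and $\kappa=1$. Then $N=k^2$.

Replace each index $x$ by a group $V_x$ of $N_x=b^{\ell(x)}$ coordinates, labelled by the words of length $\ell(x)$ in an alphabet of size $b$. Let $u_x$ be the constant positive unit vector on $V_x$, and let $U$ have columns $u_x$.

Define $\hat J$ by placing $J_{xx'}b^{-|\ell(x)-\ell(x')|/2}$ between a word of $V_x$ and a word of $V_{x'}$ whenever one is a prefix of the other, and zero elsewhere. Then $\hat JU=UJ$. Identifying vectors on $V_x$ with functions of the first $\ell(x)$ letters of a word of length $D$ exhibits $\hat J$ as a compression of $J\otimes I$. Its spectrum therefore lies between the extreme eigenvalues of $J$.

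Let $K$ consist of two copies, left and right, of all these groups. Coordinates 1 and 2 are the two copies of $o$. Divide the coordinates outside $K$ into nearly equal pools, one for each $r$. A random symmetric matrix $F$ is generated as follows, all random choices being independent.

1. Within each copy, $F$ equals $\hat J$. On pool $r$ it equals $y_rI$, and there are no entries between pools.

2. Between the copies, start from $\delta^2UMU^{\rm T}$. Thin each block $V_x\times V_{x'}$ for which $\pi=k/\max(N_x,N_{x'})<1$, by multiplying its entries by independent variables equal to $1/\pi$ with probability $\pi$ and zero otherwise.

3. Choose a uniform subset $H_r$ of size $N$ in pool $r$. Divide $V_e$ into $k$ strata according to the first $m$ letters. For each $z\in H_r$, let $\chi_z$ and $\tilde\chi_z$ be the indicators of one uniformly chosen coordinate from every stratum, in the left and right copies respectively. The column $F_{Kz}$ is
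$$A_z=a|c_r|^{1/2}\{\chi_z+{\rm sgn}(c_r)\tilde\chi_z\}.$$
For $z$ in a pool but outside $H=\bigcup_rH_r$, this column is zero.

Put $\Sigma=g(F)$ and $\Gamma_r=\sum_{z\in H_r}A_zA_z^{\rm T}$. By the Schur complement formula,

$$
h(F)_{KK}=\frac1{2\pi i}\oint h(\zeta)G(\zeta)\,{\rm d}\zeta,\qquad G(\zeta)=\Big(\zeta I-F_{KK}-\sum_r\frac{\Gamma_r}{\zeta-y_r}\Big)^{-1}.\tag{7}
$$

Define $\bar G$ by replacing $F_{KK}$ and $\Gamma_r$ by their expectations, and let $\bar\Sigma=(2\pi i)^{-1}\oint g\bar G\,{\rm d}\zeta$. Let $\Sigma_0$ be block diagonal, with block $\bar\Sigma$ on $K$ and $g(y_r)I$ on pool $r$. Write $P_0$ for the law of $n$ observations from $N_p(0,\Sigma_0)$.

**PROPOSITION 1.** *In either regime, let $p\ge s^5$ and let $s$ and $n$ be sufficiently large. There is an event $\mathcal E$ on which $F$ has at most $s$ nonzero entries per row, has spectrum in $\mathcal I$, and satisfies $\|G-\bar G\|_{\rm op}=o(\delta^2)$ on the contour. When $F$ is drawn conditionally on $\mathcal E$, the marginal law of the sample is within $1/10$ of $P_0$ in total variation. This remains true, with the same $P_0$, if each $H_r$ is confined to a fixed half of its pool.*

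The proof is in the Appendix. It does not use balance, and is uniform over small changes in $M$ and the weights.

*Proof of Theorem* 3. Let $\Pi_j$ be the projection on $V_e$ that averages over words with the same first $j$ letters. With $w_r=(u_e^{\rm T},{\rm sgn}(c_r)u_e^{\rm T})^{\rm T}$, direct calculation gives

$$
E(\Gamma_r)=|c_r|\big[\delta^2w_rw_r^{\rm T}+ka^2\{(I-\Pi_m)\oplus(I-\Pi_m)\}\big],\tag{8}
$$

where the second term is supported on the two copies of $V_e$. The span of the two copies of the $u_x$ is invariant under $E(F_{KK})$ and every $E(\Gamma_r)$. On its orthogonal complement, these matrices do not connect the copies. Expanding $\bar G$ on the span shows that

$$
\Big(\frac1{2\pi i}\oint h\bar G\,{\rm d}\zeta\Big)_{\rm left,\,right}=U\{\delta^2\Lambda(h)+O(\delta^4)\}U^{\rm T},\tag{9}
$$

the matrix in braces having fixed dimension.

Form a second prior by changing the sign of every coordinate in the right copy. This preserves sparsity and spectrum. It changes $\Sigma_0$ only by reversing the block (9) with $h=g$. For a balanced design that block has Frobenius norm $O(\delta^4)$. We use the standard consequence of Pinsker's inequality that, for covariance matrices with eigenvalues bounded away from zero and infinity,

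$$
{\rm TV}\{N(0,\Sigma)^{\otimes n},N(0,\Sigma')^{\otimes n}\}\lesssim n^{1/2}\|\Sigma-\Sigma'\|_{\rm F}.\tag{10}
$$

In regime (A), $n\delta^8=\kappa^4k^8/n^3\to0$. By Proposition 1, the two marginal laws are then within $1/4$ of each other. Every test between the priors has an error probability of at least $3/8$, so $\mathcal R$ is at least half the separation between the two sets of parameter values.

For (i), use Lemma 3(a). Under the two priors $F_{12}=\pm\delta^2M_{oo}$, and $\delta^2\asymp s^2(\log s)/n$.

For (ii), use Lemma 3(b). By (7), (9) and Proposition 1, $\Omega_{12}=\pm\delta^2\{\Lambda(1/g)_{oo}+o(1)\}$, while $\Omega_{11}\asymp1$.

For (iii), use any design in regime (A), and compare instead two priors that confine the $H_r$ to complementary halves of the pools. Both marginal laws are within $1/10$ of $P_0$. If $F$ and $F'$ come from different priors, and $H_1$ belongs to $F$, then on the left copy

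$$
u_e^{\rm T}(F-F')1_{H_1}/N^{1/2}=|c_1|^{1/2}\delta .
$$

Thus $\|F-F'\|_{\rm op}\gtrsim\delta$. Lemma 1 applied to $f$ gives the same separation for the covariance matrices.

For (iv), use Lemma 3(c) in regime (B), where we make the cancellation exact. With the signs of the weights held fixed, the matrix in braces in (9) for $h=g$ is a smooth function of $(\delta^2M,\delta^2c_1,\delta^2c_2,\dots)$ near the origin. It is symmetric because the copies are exchangeable. It vanishes at the origin, where its derivative is the surjective map in Lemma 3(c). By the implicit function theorem, its zero set is a manifold tangent to the kernel of that map. We can therefore change $M$, within its support, and the $c_r$ by $O(\delta^2)$ so that the block vanishes exactly.

The sign change now leaves $P_0$ unaltered. Under the two priors, the first row of $F$ contains $k$ entries equal to $\pm\delta^2M_{01}k^{-1/2}$. The separation in $\|\cdot\|_1$ is at least a constant times $\delta^2k^{1/2}=k^{5/2}/n\asymp\min(1,s^{5/2}/n)$. $\square$

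## 4. IMPLICATIONS

### 4.1. *Linear regression*

The coefficient of the second variable in the regression of the first on all the others is $\beta^*=-\Omega^*_{12}/\Omega^*_{11}$. Corollary 1 with $h(\lambda)=1/\lambda$, Theorem 3(ii) and the pair (5) give the following.

**COROLLARY 2.** *If $f=\log$, then under the conditions of Theorem 1, $\mathcal R(\beta^*)\asymp n^{-1/2}+s^2(\log p)/n$.*

The scale chosen for the nuisance parameter therefore affects what can be learned about the parameter of interest. In this range of dimensions, root-$n$ estimation of $\beta^*$ under logarithmic sparsity is possible if and only if $n\gtrsim s^4\log^2p$. Under sparsity of $\Omega^*$, a sample size of order $s^2\log^2p$ suffices. For this purpose, logarithmic sparsity $s$ is worth the same as concentration sparsity $s^2$.

### 4.2. *Thresholding a transformed pilot estimator*

Theorem 1 and Corollary 1 of Battey (2019) assert that the logarithm of a pilot estimator inherits its elementwise rate, provided that the eigenvalues are bounded below. The projected pilot of that paper has elementwise rate $\varepsilon$. Take $p=s^5$ and $n=\lceil s^{7/2}\rceil$, so that $\varepsilon\asymp s^{-7/4}(\log s)^{1/2}$. By Theorem 3(i), the minimax error for a single entry of $\log\Sigma^*$ is at least of order $s^{-3/2}\log s$, which is larger. The assertion thus fails even under exact sparsity and bounded eigenvalues, and no choice of pilot repairs it. The gap in its proof is the claim that errors do not accumulate in the quadruple sum of its equation (3).

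Theorem 2 recovers the intended spectral norm rate, and Theorem 3(iii) shows that this rate is optimal on every scale when $\log p\asymp\log s$, under the conditions stated there. In the $\ell_1$ operator norm, through which thresholding arguments proceed, the cubic sample size cannot be avoided. By Theorem 3(iv), the rate $s\varepsilon$ is unattainable on the logarithmic scale when $p\ge s^5$ and $s^2\log p\ll n\ll s^3/\log p$, although it is attainable there on both classical scales.

All the lower bounds treat the scale as known, so they also apply when it is estimated. We have not determined whether the rate $s\varepsilon$ is attainable in the spectral norm alone for sample sizes between $s^2$ and $s^3$.

## APPENDIX

### *Proof of Proposition* 1

**Step 1: the event $\mathcal E$.** Let $B=F_{KK}-E(F_{KK})$, which is zero in regime (B). Let $\Xi$ be block diagonal with blocks $B$ and $\Gamma_r-E(\Gamma_r)$. Define the following quantities.

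| Regime | $\omega$ | $\Theta$ | $\Phi$ | $q$ |
|---|---|---|---|---|
| (A) | $ka^2b^{1/2}$ | $\omega(k\log k)^{1/2}$ | $\omega(kN)^{1/2}$ | $\kappa^2k^3b(\log k)/n$ |
| (B) | $ka^2$ | $\omega k^{1/2}$ | $\omega N^{1/2}$ | $k^{5/2}/n$ |

In (A), $q\to0$ because $1/m<\eta$. In (B), $q\le c_0^{5/2}$. Substitution gives $\delta\to0$, $k\omega\lesssim\delta$, $\Theta=o(\delta^2)$ and

$$
n\omega\Theta\le q,\qquad n\Theta^2\Phi^2\le q,\qquad n^2ka^4\Phi^2\le q,\qquad\text{and in (A) also}\quad n^2k\omega^2\Theta^2\le q.\tag{A1}
$$

Let $\mathcal E$ be the event that $\|\Xi\|_{\rm op}\le C\Theta$, that $\|\Xi\|_{\rm F}\le C\Phi$, and that every thinned block and every matrix $(A_z)_{z\in H_r}$ has at most $2k$ nonzero entries in each row and column. We claim that ${\rm pr}(\mathcal E)\ge0.999$ for a large $C$ not depending on $c_0$.

The random counts are binomial with means at most $k$, and there are $O(N)$ of them, so Chernoff's bound applies. The nonzero entries of a thinned block are $O(\omega)$, and $\|A_z\|^2\lesssim ka^2$. Hence $E\|\Xi\|_{\rm F}^2\lesssim\Phi^2$, and Markov's inequality controls the Frobenius norm.

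For the spectral norm we use the matrix Bernstein inequality (Tropp, 2012). If $\xi_i$ are independent centred symmetric $d\times d$ matrices with $\|\xi_i\|_{\rm op}\le L$ and $\|\sum E\xi_i^2\|_{\rm op}\le\sigma^2$, then

$$
{\rm pr}\Big(\big\|\textstyle\sum\xi_i\big\|_{\rm op}\ge x\Big)\le2d\exp\{-x^2/(2\sigma^2+2Lx/3)\}.
$$

For $B$ we have $L\lesssim\omega$ and $\sigma^2\lesssim k\omega^2$, so $\|B\|_{\rm op}=O_{\rm pr}(\Theta)$. Next write $A_z=\bar A+\xi_z$ for $z\in H_r$, where $\bar A=E(A_z)$. Then

$$
\|\bar A\|^2\lesssim k^2a^2/N\le a^2,\qquad\|{\rm cov}(\xi_z)\|_{\rm op}\lesssim ka^2/N.\tag{A2}
$$

By Markov's inequality, $\bar A(\sum_z\xi_z)^{\rm T}$ has norm $O_{\rm pr}(k^{3/2}a^2)$. By matrix Bernstein, the centred version of $\sum_z\xi_z\xi_z^{\rm T}$ has spectral norm $O_{\rm pr}(ka^2\log k)$. This proves the claim.

On $\mathcal E$, each row of $F$ has $O(k)$ nonzero entries, hence at most $s$ if $c_0$ is small. Steps 2 and 3 of the construction contribute a matrix of spectral norm $O(\delta)$. The spectrum of $F$ thus lies in $\mathcal I$, the matrices $G$ and $\bar G$ are bounded on the contour, and $\|G-\bar G\|_{\rm op}\lesssim\Theta$. Also $\bar\Sigma$ is within $O(\delta^2)$ of $g(\hat J)\oplus g(\hat J)$, so its eigenvalues are bounded away from zero and infinity.

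**Step 2: linearization.** With $\Delta=B+\sum_r\{\Gamma_r-E(\Gamma_r)\}/(\zeta-y_r)$, we have $G=\bar G+\bar G\Delta\bar G+\bar G\Delta\bar G\Delta G$. Define $\tilde\Sigma$ by replacing the block $\Sigma_{KK}$ of $\Sigma$ by

$$
\bar\Sigma+\mathcal L(\Xi),\qquad\mathcal L(\Xi)=\frac1{2\pi i}\oint g\,\bar G\Delta\bar G\,{\rm d}\zeta .
$$

The linear map $\mathcal L$ and its adjoint are bounded in the spectral and Frobenius norms. On $\mathcal E$, $\|\tilde\Sigma-\Sigma\|_{\rm F}\lesssim\Theta\Phi$. By (10) and (A1), the replacement changes the law of the sample by $O(q^{1/2})$ in total variation.

Put $Q=\Sigma_0^{-1/2}(\tilde\Sigma-\Sigma_0)\Sigma_0^{-1/2}$. It is supported on $K\cup H$, and $\|Q\|_{\rm op}\le1/2$ on $\mathcal E$. Its block on $K$ is $X=\bar\Sigma^{-1/2}\mathcal L(\Xi)\bar\Sigma^{-1/2}$.

For $z\in H_r$ and $z'\in H_{r'}$, the resolvent of $F$ has $(K,z)$ block $GA_z/(\zeta-y_r)$ and $(z,z')$ entry

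$$
\frac{\mathbb I(z=z')}{\zeta-y_r}+\frac{A_z^{\rm T}GA_{z'}}{(\zeta-y_r)(\zeta-y_{r'})}.
$$

Consequently, on $\mathcal E$,

$$
Q_{Kz}=T_rA_z,\qquad Q_{zz'}=A_z^{\rm T}T_{rr'}A_{z'},\qquad\|T_r-\bar T_r\|_{\rm op}\lesssim\Theta.\tag{A3}
$$

Here $T_r$ and $T_{rr'}$ have bounded spectral norms, and $\bar T_r$ is the nonrandom matrix obtained by using $\bar G$ in place of $G$.

**Step 3: the second moment.** Take two independent draws from the prior, marking the second by primes, and suppose that both lie in $\mathcal E$. Let $\mathrm{LR}$ and $\mathrm{LR}'$ be the likelihood ratios against $P_0$ of the samples with covariances $\tilde\Sigma$ and $\tilde\Sigma'$. Put $O=H\cap H'$.

Under $P_0$, the coordinates outside $K$ are independent of each other and of those in $K$. We may therefore integrate out $H\setminus O$ and $H'\setminus O$ separately. With $Q$ and $Q'$ restricted from now on to $K\cup O$, Gaussian integration gives

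$$
\log E_0(\mathrm{LR}\,\mathrm{LR}')=-\frac n2\log\det(I-QQ')\le\frac n2\langle Q,Q'\rangle+n\{{\rm tr}(Q^4)+{\rm tr}(Q'^4)\}.
$$

The inequality follows from the logarithmic series, using $|{\rm tr}\{(QQ')^j\}|\le4^{2-j}\|QQ'\|_{\rm F}^2$ for $j\ge2$.

Let $A_O$ have columns $A_z$ for $z\in O$. The inner product of $A_z$ with either copy of $u_e$ is $O(ka/N^{1/2})$. By (8),

$$
\|A_O^{\rm T}A_O\|_{\rm F}^2\le\sum_{z\in O}\sum_rA_z^{\rm T}\Gamma_rA_z\lesssim|O|\,(\delta^2k^2a^2/N+k^2a^4+ka^2\Theta)\lesssim|O|\,\omega\Theta .
$$

By (A3) and Hölder's inequality for Schatten norms,

$$
\|Q_{OO}\|_{\rm F}^2\lesssim|O|\,\omega\Theta,\qquad{\rm tr}(Q^4)\lesssim\Theta^2\Phi^2+|O|\,\omega\Theta .
$$

Replacing $T_r$ and $T_r'$ by $\bar T_r$ changes $\langle Q,Q'\rangle$ by $O(|O|\,\omega\Theta)$. Write $W_z=\bar T_r^{\rm T}\bar T_r$ for $z$ in pool $r$. Then (A1) gives

$$
\log E_0(\mathrm{LR}\,\mathrm{LR}')\le\frac n2\langle X,X'\rangle+n\sum_{z\in O}A_z^{\rm T}W_zA_z'+Cq(1+|O|).\tag{A4}
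$$

We condition on $H$ and $H'$, and bound exponential moments of twice each of the first two terms.

**Step 4: the first term.** Fix the second draw in $\mathcal E$. Then $\langle X,X'\rangle=\langle\Xi,Z\rangle$ for a fixed symmetric $Z$ with $\|Z\|_{\rm op}\lesssim\Theta$ and $\|Z\|_{\rm F}\lesssim\Phi$. Under the unconditioned law of the first draw, this is a sum of independent centred variables, one for each thinned entry and one for each column $A_z$. Each is $O(\omega\Theta)$.

A thinned block with $N_x\le N_{x'}$ has entries of variance $O(\omega^2k/N_{x'})$. The corresponding block of $Z$ has squared Frobenius norm $O(N_x\Theta^2)$. Its contribution to the variance is therefore $O(k\omega^2\Theta^2)$.

A column contributes the variance of $A_z^{\rm T}Z_rA_z$, where $Z_r$ is a diagonal block of $Z$. Since one coordinate is chosen from each stratum, the within-stratum terms involve only the diagonal of $Z_r$. They are independent, with total variance $O(a^4k\Phi^2/N)$. Let $Z^\circ$ be $Z_r$ with its within-stratum blocks set to zero. The remaining terms equal a constant plus $2\bar A^{\rm T}Z^\circ\xi_z+\xi_z^{\rm T}Z^\circ\xi_z$. With $V={\rm cov}(\xi_z)$, these two variables have variances

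$$
4\bar A^{\rm T}Z^\circ VZ^\circ\bar A,\qquad2\,{\rm tr}\{(Z^\circ V)^2\}.
$$

By (A2), both are $O(a^4k\Phi^2/N)$. The $O(N)$ columns thus contribute $O(ka^4\Phi^2)$ in total.

For centred $Y$ with $|Y|\le1$, $E\exp(Y)\le\exp\{{\rm var}(Y)\}$. Hence, by (A1), for small $q$,

$$
E\exp(n\langle X,X'\rangle)\le\exp(Cq).\tag{A5}
$$

**Step 5: the second term.** The automorphisms of the $b$-ary tree of words act simultaneously on all groups $V_x$. They preserve $E(F_{KK})$ and each $E(\Gamma_r)$, and hence $W_z$. An entry of $W_z$ between two words in the copies of $V_e$ therefore depends only on the copies involved and the length of the common prefix. Each of these four blocks is thus a linear combination of $\Pi_0,\dots,\Pi_D$. The coefficients are bounded, because the projections are nested and $\|W_z\|_{\rm op}\le C$.

For an indicator $\chi'$ of $k$ coordinates, $\Pi_j\chi'$ has entries in $[0,1]$ summing to $k$. It follows that $2n|A_z^{\rm T}W_zA'_z|\le C\kappa Y_z$, where, given $A_z'$, the variable $Y_z$ is a sum of $2k$ independent variables in $[0,1]$ with total mean $O(k^2/N)$. Therefore

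$$
E\exp(2nA_z^{\rm T}W_zA_z')\le\exp\{Ck^2N^{-1}\exp(C\kappa)\}\le C'.\tag{A6}
$$

In (A) the last inequality holds because $k^2/N=1/b$ and $c_0$ is small. In (B) it holds because $N=k^2$ and $\kappa=1$. The terms for different $z\in O$ are independent.

**Step 6: conclusion.** Each pool, or half pool, has size of order $p$. A given set of $j$ coordinates lies in $H'$ with probability at most $(CN/p)^j$. Hence, for fixed $L\ge1$,

$$
E(L^{|O|})\le\exp(CLN^2/p)\to1,
$$

since $N^2\le s^{14/3}$ and $p\ge s^5$. Let $\overline{\mathrm{LR}}$ be the prior expectation of $\mathbb I(\mathcal E)\mathrm{LR}$. Combining (A4)–(A6) by the Cauchy–Schwarz inequality gives $E_0(\overline{\mathrm{LR}}{}^2)\le\exp(Cq)+o(1)$. Since $E_0(\overline{\mathrm{LR}})={\rm pr}(\mathcal E)\ge0.999$, the chi-squared divergence of the conditioned mixture from $P_0$ is at most

$$
0.999^{-2}\exp(Cq)-1+o(1).
$$

This is below $0.01$ for small $c_0$ and large $s$ and $n$, so the total variation distance is at most $0.05$. Adding the $O(q^{1/2})$ cost of Step 2 completes the proof. $\square$
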